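# Reserve Merging: Tight Worst-Case Bounds for Lossless KV Cache Compression on Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging reduces the key-value (KV) cache of a language model by combining entries. KeepKV showed that a merge can be exactly lossless for one query, and bounded its later error in proportion to the spread of the values. We determine how far the lossless guarantee extends when that spread must stay under control.

Fix $m$ queries, known at merge time, on which attention mass and output must be reproduced exactly. Give each entry a positive real vote, and let the Euclidean ball containing the $d_v$-dimensional values grow by a factor $1+\delta$, where $0\le\delta\le1$. For every key dimension at least two, the worst-case number of entries needed is
$$\Theta\big(m\cdot\min\{m,\ d_v,\ 1/\delta\}\big).$$
The construction retains original keys, and the lower bound allows arbitrary synthetic keys.

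We also determine the cost of two design choices made in KeepKV. Averaging the values requires $\Theta(md_v)$ entries when $m\ge3$. Choosing keys and votes without reading the values requires $\Theta(m/\delta^2)$ entries when $\delta\ge m^{-1/2}$.

## 1 Introduction

A large language model stores one key and one value for each token in each KV head. On long contexts this cache dominates the memory used for inference. Eviction methods shrink it by deleting entries, and merging methods fold the deleted entries into those that remain. Both usually change the attention output.

KeepKV (Tian et al. 2025) avoids this change at the current step. It attaches a vote to every entry and merges so that the numerator and denominator of attention are preserved for the current query. At later steps its error is $O(\epsilon\gamma)$ for small $\epsilon$, where $\epsilon$ is the error in predicting scores and $\gamma$ is the spread of the values.

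Often several queries need protection. Under grouped-query attention, several heads read one cache in a single step. A periodic scheme may protect a window of recent steps, and offline compaction uses thousands of reference queries.

Protecting $m$ queries means solving a linear system for the new values. Its solution can be far larger than the original values, and then an error bound proportional to their spread is useless. This leads to our question: **how many entries are needed to be lossless on $m$ queries if the values may grow by only a factor $1+\delta$?** We answer it up to absolute constants, in two stages.

First, we prove lower bounds. A short list of queries forces the keys of any lossless cache onto a grid. The cache becomes a weighted bipartite graph, and if the graph has few edges, some value must be large.

Second, we give a matching construction, Reserve Merging. It deletes a constant fraction of the $n$ current entries and transfers their contribution to a reserve set. A reserve value may move by about $\sqrt{m/n}$. We make every such move nearly orthogonal to the value, so the radius grows by only $O(m/n)$.

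Our contributions, for key dimension $d_k\ge2$ and $0\le\delta\le1$, are the following.

- The optimal worst-case size is $\Theta(m\min\{m,d_v,1/\delta\})$, with no logarithmic factor and no dependence on context length or on key and query norms (Theorem 7).
- Rules that average values need $\Theta(md_v)$ entries for $m\ge3$. Rules that choose keys and votes without reading values need $\Theta(m/\delta^2)$ entries for $\delta\ge m^{-1/2}$ (Theorems 1 and 2).
- Our compressed cache satisfies an error bound of KeepKV's form at every query whose scores are close, in relative error, to a linear combination of the protected scores (Theorem 9).

## 2 Related Work

**KV Cache Merging and Refitting.** CaM (Zhang et al. 2024) and D2O (Wan et al. 2024) fold evicted entries into retained ones. KeepKV settles the case $m=1$ of our problem, where one entry suffices. Attention Matching (Zweiger et al. 2026) targets mass and output on many reference queries. It selects keys, fits real weights, and then fits values by least squares. KV-Surgeon (Wagner et al. 2026) lets the compensating value update influence which entries are deleted, and reports gains from doing so. Our update has the same delete-and-compensate form. To our knowledge, neither work bounds the size needed for an exact fit with controlled values.

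**Bounds on Cache Size.** Liberty, Andoni, and Kleiner (2026) and Cohen (2026) give nearly optimal coresets that approximate attention for all queries of bounded norm. Haverbeck et al. (2026) study compression risk, and Usami et al. (2026) prove lower bounds for fusing heads exactly. These results address other error criteria. The standard tool for finitely many exact constraints is the Carathéodory–Tchakaloff theorem, which Wu (2026) applies to moments of KV blocks. Here it gives $m(d_v+1)$ entries.

**Sparsification.** Improving on Talagrand (1990), Reis and Rothvoss (2026) obtain $\ell_1$ sparsifiers of size $O(m/\delta^2)$. We show in Appendix A.2 that these yield lossless caches of the same size, and this is the strongest dimension-free baseline we know. Our $O(m/\delta)$ bound does not use their theorem. It combines Lewis's change of density (1978), the barrier of Batson, Spielman, and Srivastava (2012), partial coloring (Rothvoss 2017), and Gaussian correlation (Royen 2014). A similar gap between $1/\delta$ and $1/\delta^2$ is known for sketches of graph cuts (Andoni et al. 2016).

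**Lower-Bound Techniques.** Forcing a measure onto the zeros of a nonnegative polynomial is classical in moment problems; see di Dio and Kummer (2021). The random-sign argument for Theorem 2 is in the spirit of Alon's (1997) bound on edge expansion.

## 3 Methodology

### 3.1 Preliminary: Attention with Votes

We consider one KV head and absorb the usual scaling factor into the query. A cache is a finite list of entries $(p_i,k_i,v_i)$, with vote $p_i>0$, key $k_i\in\mathbb R^{d_k}$ and value $v_i\in\mathbb R^{d_v}$. Votes are real numbers, so they act as logit biases $\ln p_i$. With $s(q,k)=e^{\langle q,k\rangle}$, define
$$Z(q)=\sum_i p_i\,s(q,k_i),\qquad U(q)=\sum_i p_i\,s(q,k_i)\,v_i,\qquad o(q)=\frac{U(q)}{Z(q)}.$$

A replacement cache is **lossless** on a set $Q$ of queries if
$$Z'(q)=Z(q)\quad\text{and}\quad U'(q)=U(q)\qquad\text{for all }q\in Q.\tag{1}$$
For one query, these are the equations from which KeepKV derives its merge.

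Condition (1) holds exactly when the outputs on $Q$ agree and continue to agree after any common tokens are appended. Sufficiency is immediate. For necessity, append a token with score $s$ and value $v\ne o$. The output becomes $o+s(v-o)/(Z+s)$, which determines $Z$.

Translating or scaling all values preserves (1), so we assume $\|v_i\|\le1$. Vector norms are Euclidean. A replacement has **inflation at most $\delta$** if all its values have norm at most $1+\delta$.

Fix $d_k\ge2$. Let $N(m,d_v,\delta)$ be the least $B$ such that, for every cache and every set of at most $m$ queries, some lossless replacement has at most $B$ entries and inflation at most $\delta$. The replacement may use any keys and any positive votes. We read $1/0$ as $\infty$.

### 3.2 Rethinking Lossless Merging

Two features of KeepKV cost nothing for one query but become expensive for many.

**The Cost of Averaging.** Any sequence of KeepKV merges keeps the values in the convex hull of the original values.

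**Theorem 1.** *Let $m\ge3$. If replacement values must lie in the convex hull of the original values, the worst-case size of a lossless replacement is between $\lfloor (m-1)/2\rfloor(d_v+1)$ and $m(d_v+1)$.*

**The Cost of Ignoring the Values.** Call a rule *value-blind* if the new keys and votes are a function of $Q$ and of the original keys and votes. The new values may then be fitted in any way. For a given head and given queries, KeepKV and Attention Matching are both value-blind.

**Theorem 2.** *Let $d_k\ge2$, $d_v\ge1$ and $m^{-1/2}\le\delta\le1$. Every value-blind rule that is always lossless with inflation at most $\delta$ uses at least $m/(256\delta^2)$ entries on some input. There is such a rule that uses $O(m/\delta^2)$ entries on every input.*

**A Limit for Every Rule.** The next bound holds however the replacement is chosen.

**Theorem 3.** *Let $d_k\ge2$, $2\le r\le d_v+1$ and $D\ge1$. There are $2r+2D+1$ queries and a cache of $rD$ entries with unit values for which the following holds. Every lossless replacement with $B$ entries and value norms at most $\Lambda$ satisfies*
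$$\Lambda^2\Big(1-\frac DB\Big)\ \ge\ 1-\frac1r.\tag{2}$$

**Remark 4.** At $\Lambda=1$, inequality (2) gives $B\ge rD$, so no entry can be saved. For $d_k\ge3$ and $d_v=o(m)$, a variant gives $N(m,d_v,0)=(1-o(1))\,m(d_v+1)$. In that range, synthetic keys and refitted values gain nothing asymptotically over Carathéodory's bound unless some inflation is allowed.

The proofs are in Appendices A.1 and A.2.

### 3.3 Method: Reserve Merging

#### 3.3.1 Reserve Entries and Nearly Orthogonal Corrections

**Reserve Entries.** Let $Q=\{q_1,\dots,q_m\}$, and give entry $i$ the score vector
$$b_i=p_i\big(s(q_1,k_i),\dots,s(q_m,k_i)\big)^\top\in\mathbb R^m.$$
Losslessness means preserving $\sum_i b_i$ and $\sum_i b_iv_i^\top$. We split the cache into deletion candidates $T$ and a reserve $S$ that represents them with evenly spread coefficients.

**Lemma 5.** *Let $b_1,\dots,b_n\in\mathbb R^m$ be nonzero, with $n\ge48m$. There are a partition $[n]=S\sqcup T$ with $|T|\ge n/16$ and a matrix $H\in\mathbb R^{S\times T}$ of rank at most $m$ such that*
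$$b_j=\sum_{i\in S}H_{ij}b_i\quad(j\in T),\qquad\quad \sum_{j\in T}H_{ij}^2\le\frac{4m}{n}\quad(i\in S).$$

**The Merge.** Given $\chi\in[-1,1]^T$ with $\sum_{j\in T}\chi_jb_j=0$, set
$$p_j'=(1+\chi_j)p_j\quad(j\in T),\qquad v_i'=v_i-h_i(\chi)\quad(i\in S),\qquad h_i(\chi)=\sum_{j\in T}H_{ij}\chi_jv_j.\tag{3}$$
Delete the entries with $\chi_j=-1$ and leave everything else unchanged. The condition on $\chi$ preserves $\sum_ib_i$. The change in $\sum_ib_iv_i^\top$ is
$$\sum_{j\in T}\chi_jb_jv_j^\top-\sum_{j\in T}\chi_j\Big(\sum_{i\in S}H_{ij}b_i\Big)v_j^\top=0.$$
Hence (3) is lossless.

To control the values, we choose $\chi$ so that both $\|h_i\|^2$ and $|\langle v_i,h_i\rangle|$ are $O(m/n)$ for every $i\in S$. The second condition is the harder one, since Cauchy–Schwarz gives only $O(\sqrt{m/n})$. It can be met because the linear map $\chi\mapsto(\langle v_i,h_i(\chi)\rangle)_{i\in S}$ has nuclear norm at most $2m$, whatever the value dimension.

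**Lemma 6.** *There are absolute constants $C_1$ and $\beta\in(0,1)$ with the following property. If $n\ge C_1m$ and all values have norm at most $1$, then some merge (3) deletes at least $\beta n$ entries and leaves every squared value norm at most $1+3C_1m/n$.*

> **Algorithm 1: Reserve Merging to a budget $B\ge C_1m$**
>
> While the cache has more than $B$ entries:
> 1. Compute $S$, $T$ and $H$ as in Lemma 5.
> 2. Choose $\chi$ as in Lemma 6, applied to the values rescaled into the unit ball.
> 3. Apply (3) to the unscaled cache and remove the entries with zero vote.

The cache shrinks geometrically, so the total inflation is $O(m/B)$. Together with Theorem 3 and Carathéodory's theorem, this gives the main result.

**Theorem 7.** *There is an absolute constant $C$ such that, for all $d_k\ge2$, $m,d_v\ge1$ and $0\le\delta\le1$,*
$$\frac1{80}\,m\min\Big\{m,d_v,\frac1\delta\Big\}\ \le\ N(m,d_v,\delta)\ \le\ C\,m\min\Big\{m,d_v,\frac1\delta\Big\}.$$
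*The upper bound is attained using only original keys.*

**Remark 8.** The proof is in Appendix A.3. Equivalently, the largest number of given queries that $B$ entries can always protect, with inflation at most $\delta$, is $\Theta(\max\{\sqrt B,\ B/d_v,\ \delta B\})$.

#### 3.3.2 Extending to Unprotected Queries

A cache that is lossless on $Q$ is also exact for every linear combination of the protected scores. Since its values are bounded, this controls the error at other queries.

**Theorem 9.** *Suppose a replacement is lossless on $Q$, uses only original keys, and has inflation at most $\delta$. Append to both caches the same entries, with values in the unit ball. Let $q$ be any query, and suppose some $\hat s(k)=\sum_{a=1}^m\lambda_as(q_a,k)$ with real coefficients satisfies*
$$\Big|1-\frac{\hat s(k_i)}{s(q,k_i)}\Big|\le\epsilon<1\qquad\text{for every original key }k_i.$$
*Then $\|o'(q)-o(q)\|\le(2+\delta)\epsilon/(1-\epsilon)$.*

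**Remark 10.** The proof is in Appendix A.4. For values in a ball of radius $\gamma$, the bound is $(2+\delta)\epsilon\gamma/(1-\epsilon)$. This is at most $1+\delta/2$ times the bound in Theorem 5 of Tian et al. (2025). The predictor $\hat s$ may be chosen after $q$ is seen. In particular, one cache serves all moving averages over the protected steps at once.

## 4 Comparison of Guarantees

This paper is theoretical and reports no experiments. The table collects the worst-case sizes for $d_k\ge2$.

| Class of rules | Entries for $m$ lossless queries | Range |
|---|---|---|
| Values are averages | $\Theta(md_v)$ | $m\ge3$ |
| Value-blind keys and votes | $\Theta(m/\delta^2)$ | $m^{-1/2}\le\delta\le1$ |
| All rules | $\Theta(m\min\{m,d_v,1/\delta\})$ | $0\le\delta\le1$ |

**Many Queries.** Take $d_v=m$ and $\delta=m^{-1/2}$. Carathéodory's theorem and optimal $\ell_1$ sparsification both give order $m^2$ entries, and Theorems 1 and 2 show that neither class of rules can do better. The optimum is $\Theta(m^{3/2})$.

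**Few Queries.** Take $m=4$ and $d_v=128$, as in one step of a four-head query group. Averaging needs at least $129$ entries in the worst case. By inequality (4) in Appendix A.3, $20$ entries always suffice, with no inflation.

## 5 Conclusion

We determined the worst-case cost of extending lossless merging from one query to $m$ given queries with bounded values. When $\delta\ge1/\min\{m,d_v\}$, the cost is $\Theta(1/\delta)$ entries per query. For smaller $\delta$ it stays at $\Theta(\min\{m,d_v\})$ entries per query. A rule that attains this throughout must allow values outside the original convex hull, and it must read the values when choosing keys and votes.

## Appendix A: Theoretical Analysis

We use Carathéodory's theorem in conic form: a nonnegative combination of vectors in a $d$-dimensional space is a nonnegative combination of at most $d$ of them. We also use four published results. Below, $\mu_E$ is the standard Gaussian measure on a Euclidean space $E$.

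**(F1) Partial coloring** (Rothvoss 2017, Theorem 8 and Lemma 9 of the arXiv version). There are absolute constants $\eta,\kappa\in(0,1)$ and $t_0$ such that the following holds for $t\ge t_0$. Let $E\subseteq\mathbb R^t$ be a subspace of codimension at most $\eta t$. Let $K\subseteq E$ be closed, convex and symmetric, with $\mu_E(K)\ge e^{-\eta t}$. Then some point of $K\cap[-1,1]^t$ has at least $\kappa t$ coordinates in $\{-1,1\}$.

**(F2) Gaussian correlation** (Royen 2014). Closed symmetric convex sets $K_1,\dots,K_l\subseteq E$ satisfy $\mu_E(\bigcap_iK_i)\ge\prod_i\mu_E(K_i)$.

**(F3) Khintchine's inequality** (Szarek 1976). Independent uniform signs $\sigma_x$ satisfy $\mathbb E|\sum_xa_x\sigma_x|\ge\|a\|/\sqrt2$.

**(F4) $\ell_1$ sparsification** (Reis and Rothvoss 2026). For $b_1,\dots,b_n\in\mathbb R^m$ and $0<\varepsilon\le1/2$, there are $\lambda_j\ge0$, of which $O(m/\varepsilon^2)$ are nonzero, such that for all $z\in\mathbb R^m$,
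$$(1-\varepsilon)\sum_j|\langle z,b_j\rangle|\le\sum_j\lambda_j|\langle z,b_j\rangle|\le(1+\varepsilon)\sum_j|\langle z,b_j\rangle|.$$

Facts (F3) and (F4) are needed only for Theorem 2.

For $2\le r\le d_v+1$, let $\alpha_1,\dots,\alpha_r\in\mathbb R^{d_v}$ be the vertices of a centered regular simplex. They are unit vectors with sum zero and pairwise inner products $-1/(r-1)$.

In the examples, keys and queries are padded with zeros to dimension $d_k$. The extra coordinates of replacement keys then affect no score, and we ignore them.

### A.1 The Cost of Averaging

**Proof of Theorem 1.** For the upper bound, apply Carathéodory's theorem to the sum of the matrices $b_i\,(1,v_i^\top)\in\mathbb R^{m\times(d_v+1)}$. This retains at most $m(d_v+1)$ entries and changes only their votes.

For the lower bound, let $D=\lfloor(m-1)/2\rfloor$ and $r=d_v+1$. Choose disjoint sets $X_1,\dots,X_r$, each consisting of $D$ positive numbers. For every $x\in X_c$, create an entry with vote $1$, scalar key $\ln x$ and value $\alpha_c$. Use the queries $0,1,\dots,2D$.

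Write a lossless replacement as $(p_j',\ln x_j,v_j')$. Let $\lambda_c$ be the $c$-th barycentric coordinate on the simplex. It is affine, so (1) gives
$$\sum_jp_j'\,\lambda_c(v_j')\,P(x_j)=\sum_{x\in X_c}P(x)$$
for every polynomial $P$ of degree at most $2D$. By hypothesis, $\lambda_c(v_j')\ge0$.

Taking $P(z)=\prod_{x\in X_c}(z-x)^2$ shows that $x_j\in X_c$ whenever $\lambda_c(v_j')>0$. Taking the Lagrange basis polynomials of $X_c$ then shows that every point of $X_c$ occurs among the $x_j$. The sets $X_c$ are disjoint, so the replacement has at least $rD$ entries. ∎

### A.2 Grid Caches and Value-Blind Rules

An *$r\times D$ grid cache* has one entry for each $(x,y)\in[r]\times[D]$, with vote $1$, key $(\ln x,\ln y)$ and some value $v_{xy}$. Its queries are
$$Q=\{(a,0):0\le a\le2r\}\cup\{(0,a):0\le a\le2D\},$$
where $a$ is an integer. Thus $|Q|=2r+2D+1$.

**Lemma 11.** *Draw an entry from a lossless replacement of a grid cache, with probability proportional to its vote. Write its key as $(\ln X,\ln Y)$ and its value as $V$. Then $X$ is uniform on $[r]$, $Y$ is uniform on $[D]$, and*
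$$\mathbb E[V\mid X=x]=\frac1D\sum_yv_{xy},\qquad \mathbb E[V\mid Y=y]=\frac1r\sum_xv_{xy}.$$

**Proof.** The zero query shows that the votes sum to $rD$. The queries $(a,0)$ then give, for every polynomial $P$ of degree at most $2r$,
$$\mathbb E\,P(X)=\frac1r\sum_xP(x),\qquad \mathbb E[P(X)V]=\frac1{rD}\sum_{x,y}P(x)v_{xy}.$$
The choice $P(z)=\prod_{x\in[r]}(z-x)^2$ forces $X\in[r]$. The Lagrange basis polynomials of $[r]$ give the remaining claims about $X$. The argument for $Y$ is the same. ∎

For a replacement with $B$ entries, let $B_y\ge1$ count those with $Y=y$. Let $\pi_y\in\mathbb R^r$ be the law of $X$ given $Y=y$. It has at most $B_y$ nonzero coordinates, so
$$\|\pi_y\|^2\ge1/B_y,\qquad\sum_yB_y=B.$$

**Proof of Theorem 3.** Take $v_{xy}=\alpha_x$. Put $A=\alpha_X$ and $\bar A=\mathbb E[A\mid Y]$. Lemma 11 gives $\mathbb E[V\mid X]=A$ and $\mathbb E[V\mid Y]=0$. Hence $\mathbb E\langle V,A\rangle=1$ and $\mathbb E\langle V,\bar A\rangle=0$. By Cauchy–Schwarz,
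$$1=\big(\mathbb E\langle V,A-\bar A\rangle\big)^2\le\Lambda^2\,\mathbb E\|A-\bar A\|^2.$$

The simplex inner products give $\|\sum_x\pi_y(x)\alpha_x\|^2=(r\|\pi_y\|^2-1)/(r-1)$. Therefore
$$\mathbb E\big[\|A-\bar A\|^2\mid Y=y\big]=\frac r{r-1}\big(1-\|\pi_y\|^2\big)\le\frac r{r-1}\Big(1-\frac1{B_y}\Big).$$
The variable $Y$ is uniform, and convexity gives $D^{-1}\sum_y1/B_y\ge D/B$. Thus $1\le\Lambda^2\frac r{r-1}(1-D/B)$, which is (2). ∎

**Proof of Remark 4.** Let $r=d_v+1$. Replace $y$ by a pair $(y_1,y_2)\in[L]^2$, and use the keys $(\ln x,\ln y_1,\ln y_2)$. Take the following queries:

- $(a,0,0)$ for $1\le a\le2r$;
- $(0,a,a')$ for $0\le a,a'<L$;
- $(0,a,0)$ and $(0,0,a)$ for $L\le a\le2L$.

There are $L^2+2L+2r+2$ of them. The queries on the three axes force all coordinates onto the grid. Products of Lagrange polynomials isolate each pair $(y_1,y_2)$. So Lemma 11 and inequality (2) hold with $D=L^2$, and $\Lambda=1$ gives $B\ge rL^2$. If $d_v=o(m)$, we may take $L^2=(1-o(1))m$. The matching upper bound is that of Theorem 1. ∎

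**Proof of Theorem 2, lower bound.** If $m\le8$, then $m/\delta^2\le m^2\le64$ and the claim is trivial. Otherwise use a grid with $r=D=\lfloor(m-1)/4\rfloor\ge m/8$. Since the rule is value-blind, the joint law of $(X,Y)$ does not depend on the values.

Fix $\sigma\in\{-1,1\}^D$. Choose signs $\tau_y$ with $\tau_y\langle\pi_y,\sigma\rangle=-|\langle\pi_y,\sigma\rangle|$. Use the values
$$v_{xy}=f(x,y)\,e_1,\qquad f(x,y)=\frac{\sigma_x+\tau_y}2.$$
Note that $|f|=f^2=(1+\sigma_x\tau_y)/2$. Let $\bar\sigma$ and $\bar\tau$ be the means of the two sign vectors, and let $V_1$ be the first coordinate of $V$.

The function $f$ is a function of $x$ plus a function of $y$. Lemma 11 therefore gives
$$\mathbb E[V_1f(X,Y)]=\frac1{D^2}\sum_{x,y}f(x,y)^2=\frac{1+\bar\sigma\bar\tau}2\ge\frac{1-|\bar\sigma|}2.$$
On the other hand,
$$\mathbb E[V_1f(X,Y)]\le(1+\delta)\,\mathbb E|f(X,Y)|=\frac{1+\delta}2\Big(1-\frac1D\sum_y|\langle\pi_y,\sigma\rangle|\Big).$$
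It follows that $D^{-1}\sum_y|\langle\pi_y,\sigma\rangle|\le\delta+|\bar\sigma|$ for every $\sigma$.

Average over uniform $\sigma$. Using (F3), convexity, and $\mathbb E|\bar\sigma|\le D^{-1/2}$, we obtain
$$\sqrt{\frac D{2B}}\ \le\ \frac1D\sum_y\frac1{\sqrt{2B_y}}\ \le\ \delta+D^{-1/2}\ \le\ 4\delta.$$
The last step uses $D\ge m/8$ and $\delta\ge m^{-1/2}$. Hence $B\ge D/(32\delta^2)\ge m/(256\delta^2)$. ∎

**Proof of Theorem 2, upper bound.** This part holds for all $0<\delta\le1$. Apply (F4) to the score vectors with $\varepsilon=\delta/3$, and put $w_j=\lambda_j/(1+\varepsilon)$. Since $(1+\varepsilon)/(1-\varepsilon)\le1+\delta$,
$$\sum_jw_j|\langle z,b_j\rangle|\le\sum_j|\langle z,b_j\rangle|\le(1+\delta)\sum_jw_j|\langle z,b_j\rangle|\qquad\text{for all }z.$$

If $\langle z,b_j\rangle\ge0$ for all $j$, the left inequality gives $\langle z,\sum_j(1-w_j)b_j\rangle\ge0$. By Farkas's lemma, $\sum_j(1-w_j)b_j$ lies in the cone generated by the $b_j$. By Carathéodory's theorem, we can therefore increase at most $m$ of the weights so that $\sum_jw_jb_j=\sum_jb_j$. The right inequality remains true.

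Retain the keys with $w_j>0$ and give them votes $w_jp_j$. There are $O(m/\delta^2)$ of them, and no value has been read.

For $L\in\mathbb R^{d_v\times m}$, put $z=L^\top g$ with $g$ standard Gaussian, and average the right inequality. This gives
$$\sum_j\langle Lb_j,v_j\rangle\le\sum_j\|Lb_j\|\le(1+\delta)\sum_jw_j\|Lb_j\|.$$
The last expression is the support function, at $L$, of the compact convex set $\{\sum_jw_ju_jb_j^\top:\|u_j\|\le1+\delta\}$. Since $L$ is arbitrary, this set contains $\sum_jv_jb_j^\top$. The corresponding $u_j$ are the required values. ∎

### A.3 The Reserve Merging Method

**Proof of Lemma 5.**

*Step 1: Lewis position.* Work in the span of the $b_j$, which has dimension $m'\le m$. Choose a linear map $L$ on this space that maximizes $|\det L|$ subject to $\sum_j\|Lb_j\|=m'$. The constraint set is compact, and a maximizer is invertible.

The Lagrange condition for perturbations $(I+\varepsilon F)L$ says that $\sum_j(Lb_j)(Lb_j)^\top/\|Lb_j\|$ is a multiple of $I$. Taking traces shows that the multiple is $1$. The conclusion of the lemma is unchanged by an invertible linear map, so we may assume
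$$b_j=\ell_j\theta_j,\qquad\ell_j>0,\qquad\|\theta_j\|=1,\qquad\sum_j\ell_j\theta_j\theta_j^\top=I,\qquad\sum_j\ell_j\le m.$$
The set $J=\{j:\ell_j\le2m/n\}$ has at least $n/2$ elements. Put $a_j=\sqrt{\ell_j}\,\theta_j$.

*Step 2: choosing $T$.* Let $t=\lfloor n/12\rfloor\ge n/16$ and $\omega=1/(4t)$. We pick $t$ distinct indices from $J$, using the upper barrier of Batson, Spielman, and Srivastava. Let $A$ be the sum of $a_ja_j^\top$ over the indices picked so far. We maintain
$$A\prec uI,\qquad\Phi:=\operatorname{tr}(uI-A)^{-1}\le4m.$$
Initially $A=0$ and $u=1/4$. Each pick increases $u$ by $\omega$.

For one pick, put $G=((u+\omega)I-A)^{-1}$. Comparing eigenvalues gives $\Phi-\operatorname{tr}G\ge\omega\operatorname{tr}G^2$. Define
$$c_j=a_j^\top Ga_j+\frac{a_j^\top G^2a_j}{\omega\operatorname{tr}G^2}.$$
Then $\sum_{j=1}^nc_j=\operatorname{tr}G+1/\omega\le4m+4t$. At least $n/2-t$ indices of $J$ are unpicked, and $n/2-t\ge4m+4t$ because $n\ge48m$. So some unpicked $j\in J$ has $c_j\le1$. Pick it.

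Since $a_j^\top Ga_j<1$, we have $A+a_ja_j^\top\prec(u+\omega)I$. By the Sherman–Morrison formula, the new potential is
$$\operatorname{tr}G+\frac{a_j^\top G^2a_j}{1-a_j^\top Ga_j}\le\operatorname{tr}G+\omega\operatorname{tr}G^2\le\Phi.$$
After $t$ picks we have a set $T\subseteq J$ with $A=\sum_{j\in T}a_ja_j^\top\prec I/2$.

*Step 3: the coefficients.* Let $S=[n]\setminus T$ and $M=I-A=\sum_{i\in S}\ell_i\theta_i\theta_i^\top\succ I/2$. Define
$$H_{ij}=\theta_i^\top M^{-1}b_j.$$
This matrix has rank at most $m$, and $\sum_{i\in S}H_{ij}b_i=MM^{-1}b_j=b_j$. Since $\ell_j\le2m/n$ on $T$,
$$\sum_{j\in T}H_{ij}^2\le\frac{2m}n\,\theta_i^\top M^{-1}AM^{-1}\theta_i\le\frac{2m}n\cdot\frac12\cdot4=\frac{4m}n.\qquad∎$$

**Proof of Lemma 6.** With the constants of (F1), put
$$C_1=\max\{192/\eta,\ 16t_0\},\qquad\beta=\kappa/32,\qquad\Delta=C_1m/n.$$
Take $S$, $T$ and $H$ from Lemma 5, and let $t=|T|\ge n/16\ge t_0$. Define $W\in\mathbb R^{S\times T}$ by
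$$W_{ij}=H_{ij}\langle v_i,v_j\rangle,\qquad\text{so that}\qquad(W\chi)_i=\langle v_i,h_i(\chi)\rangle.$$

*Step 1: $W$ has small nuclear norm.* Write $\|\cdot\|_*$ for the sum of singular values. We have $\|H\|_F^2\le4m$ and $\operatorname{rank}H\le m$, so $\|H\|_*\le2m$.

Let $H=\sum_l\sigma_lx_ly_l^\top$ be a singular value decomposition. Let $X_l$ have rows $x_l(i)v_i^\top$ for $i\in S$, and let $Y_l$ have rows $y_l(j)v_j^\top$ for $j\in T$. Both have Frobenius norm at most $1$, and $W=\sum_l\sigma_lX_lY_l^\top$. Hence
$$\|W\|_*\le\sum_l\sigma_l\|X_l\|_F\|Y_l\|_F\le2m.$$
This is the classical bound for entrywise multiplication by a Gram matrix.

*Step 2: removing exceptional directions.* At most $2m/\Delta$ singular values of $W$ exceed $\Delta$. Let $\Pi$ project onto the orthogonal complement of their right singular vectors. Then $\|W\Pi\|_F^2\le2m\Delta$.

Let $\rho_i$ be the norm of row $i$ of $W\Pi$, and call $i$ *heavy* if $\rho_i^2>\Delta^2/2$. There are at most $4m/\Delta$ heavy rows. Define
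$$E=\Big\{\chi\in\mathbb R^T:\ \Pi\chi=\chi,\quad(W\chi)_i=0\text{ for all heavy }i,\quad\sum_{j\in T}\chi_jb_j=0\Big\}.$$
Its codimension is at most $6m/\Delta+m\le7n/C_1\le\eta t$.

*Step 3: the good set has large Gaussian measure.* For $i\in S$, consider the closed symmetric convex sets
$$K_i=\{\chi\in E:|(W\chi)_i|\le\Delta\},\qquad K_i'=\{\chi\in E:\|h_i(\chi)\|^2\le\Delta\}.$$
Let $\chi$ be standard Gaussian on $E$.

If $i$ is heavy, then $K_i=E$. Otherwise $(W\chi)_i=(W\Pi\chi)_i$ has variance at most $\rho_i^2$, so
$$\Pr[\chi\notin K_i]\le\rho_i^2/\Delta^2\le1/2.$$
These probabilities sum to at most $2m/\Delta=2n/C_1$.

The covariance of $\chi$ is at most $I$, so $\mathbb E\|h_i(\chi)\|^2\le\sum_jH_{ij}^2\|v_j\|^2\le4m/n$. Markov's inequality gives
$$\Pr[\chi\notin K_i']\le4/C_1\le1/2.$$
These probabilities sum to at most $4n/C_1$.

Let $K=\bigcap_{i\in S}(K_i\cap K_i')$. By (F2) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$,
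$$\mu_E(K)\ge e^{-12n/C_1}\ge e^{-\eta t}.$$

*Step 4: deletion.* By (F1), some $\chi\in K\cap[-1,1]^T$ has at least $\kappa t$ coordinates in $\{-1,1\}$. Since $K$ is symmetric, we may change the sign of $\chi$ so that at least $\kappa t/2\ge\beta n$ coordinates equal $-1$.

Apply (3). The values in $T$ are unchanged, and for $i\in S$,
$$\|v_i'\|^2=\|v_i\|^2-2(W\chi)_i+\|h_i(\chi)\|^2\le1+3\Delta.\qquad∎$$

**Proof of Theorem 7.**

*Upper bound for $\delta>0$.* Run Algorithm 1 with $B=\lceil3C_1m/(\beta\delta)\rceil$. Let $n_1>\dots>n_L>B$ be the cache sizes at the start of its rounds. Since $n_{l+1}\le(1-\beta)n_l$, we have $\sum_l1/n_l\le1/(\beta B)$.

Round $l$ multiplies the bound on squared value norms by at most $1+3C_1m/n_l$. The final squared norms are therefore at most
$$\exp\Big(\frac{3C_1m}{\beta B}\Big)\le e^\delta\le(1+\delta)^2.$$
Every round is lossless and creates no new key. Thus $N(m,d_v,\delta)=O(m/\delta)$.

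*Upper bound without inflation.* Project every value orthogonally onto the span of $U(q_1),\dots,U(q_m)$. This preserves (1) and increases no norm. The values now lie in a space of dimension at most $\min\{m,d_v\}$. Carathéodory's theorem, applied as in Appendix A.1, gives
$$N(m,d_v,0)\le m\big(\min\{m,d_v\}+1\big).\tag{4}$$
The smaller of the two constructions gives the stated upper bound.

*Lower bound.* Put $\nu=\min\{m,d_v,1/\delta\}$. If $m\le8$, then $m\nu/80<1$ and there is nothing to prove. Otherwise let
$$D=\lfloor(m-1)/4\rfloor\ge\max\{2,\,m/8\},\qquad r=\min\{D,\,d_v+1\}\ge\max\{2,\,\nu/8\}.$$
Then $2r+2D+1\le m$. Theorem 3 with $\Lambda=1+\delta$ gives
$$\frac DB\le1-\frac{1-1/r}{(1+\delta)^2}\le2\delta+\frac1r\le\frac{10}\nu.$$
Hence $B\ge m\nu/80$. ∎

### A.4 Error at Unprotected Queries

**Proof of Theorem 9.** In either cache, write $s_i=s(q,k_i)$. Put $\hat s_i=s_i$ for appended entries and $\hat s_i=\hat s(k_i)$ for all others. The replacement uses only original keys, so in both caches $\hat s_i>0$ and
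$$\rho_i:=\frac{s_i}{\hat s_i}\in\Big[\frac1{1+\epsilon},\ \frac1{1-\epsilon}\Big].$$
By (1) and linearity, the two caches have the same sums $\sum_ip_i\hat s_iv_i$ and $\sum_ip_i\hat s_i$. Call their common ratio $\hat o$.

Consider one cache, with value norms at most $R$, and set $a_i=p_i\hat s_i/\sum_jp_j\hat s_j$. Then $\sum_ia_i(v_i-\hat o)=0$. With $c=1/(1-\epsilon^2)$, its output satisfies
$$o(q)-\hat o=\frac{\sum_ia_i(\rho_i-c)(v_i-\hat o)}{\sum_ia_i\rho_i}.$$
Here $|\rho_i-c|\le\epsilon/(1-\epsilon^2)$, and the denominator is at least $1/(1+\epsilon)$. Also,
$$\sum_ia_i\|v_i-\hat o\|\le\Big(\sum_ia_i\|v_i\|^2-\|\hat o\|^2\Big)^{1/2}\le R.$$
Therefore $\|o(q)-\hat o\|\le\epsilon R/(1-\epsilon)$. Apply this with $R=1$ to the original cache and with $R=1+\delta$ to the replacement, and add the two bounds. ∎

## Appendix B: Additional Discussion

### B.1 Limitations and Future Work

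Exactness holds only for queries known at merge time, as in KeepKV. Our votes are real weights, whereas KeepKV's are integer counts. The lower bounds cover both. The inflation bound applies to one run of Algorithm 1, and the radius bounds multiply if the cache is compressed repeatedly.

The constant in the $O(m/\delta)$ bound is large, and we do not claim that Algorithm 1 is practical as stated. A round needs a Lewis position, a greedy selection, a singular value decomposition and Rothvoss's convex projection. We have not analyzed these steps in finite precision.

The lower bounds use exact equality and structured queries. They do not rule out smaller caches on typical inputs or when an error is tolerated. The leading constant in the $\Theta(m/\delta)$ regime remains open.

### B.2 Comparison with $\ell_1$ Sparsification

An $\ell_1$ sparsifier chooses one set of keys and votes that works for every assignment of values. For constant $\delta$, it already gives the optimal $O(m)$ entries. For small $\delta$, Theorem 2 shows that an adversary can choose the values afterwards and force inflation of order $\sqrt{m/B}$, for budgets $B$ from a large multiple of $m$ up to a small multiple of $m^2$.

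Reserve Merging reads the values through the matrix $W$ before it deletes anything. This reduces the inflation to $O(m/B)$, a rate that no value-blind rule can reach in that range.
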